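# A Truthful FPTAS Mechanism for Emergency Demand Response in Sublogarithmic Parallel Time

Claude

*Autonomous unpublished manuscript*

**Abstract**—In emergency demand response, a colocation operator buys energy reductions from single-minded tenants and covers any shortfall from backup storage. Chen et al. gave a deterministic truthful FPTAS for this problem and left the parallelization of its dynamic program to future work. We determine how far this parallelization can go with polynomially many processors. Let $m=n+L+\lceil1/\epsilon\rceil$, where $n$ is the number of tenants and all numbers are at most $2^L$. First, we construct a deterministic truthful $(1+\epsilon)$-approximate mechanism whose winners and payments are computed by uniform polynomial-size circuits of unbounded fan-in and depth $O(\log m/\log\log m)$. Next, we show that this depth is optimal, even without truthfulness, when $m$ is polynomial in $n$ and $L\ge\log n+2$. Finally, majority gates reduce the depth to $\tilde O(\sqrt{\log m})$, so the mechanism can also be evaluated in space $\tilde O(\log^{3/2}m)$. The best bounds previously known to us, even for ordinary knapsack approximation, are depth $O(\log m)$ and space $O(\log^2m)$.

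**Keywords**—Emergency Demand Response; Knapsack Problem; Mechanism Design; Parallel Complexity

## I. Introduction

During a grid emergency, a colocation data center must cut its consumption at short notice. The operator does not control the tenants' servers, so it buys reductions in a reverse auction. Whatever it does not buy comes from backup energy storage (BES). Zhang et al. [2] gave a 2-approximate mechanism for this problem that is truthful in expectation. Chen et al. [1], who call the problem MEDR, gave a deterministic truthful FPTAS. They proposed parallelizing its dynamic program as a next step.

That dynamic program finds the largest reduction available at each rounded cost. Two of its tables can be merged in constant depth, so a balanced tree of merges has logarithmic depth.

There are two obstacles to doing better. First, merging $N$ tables by trying all combinations of entries takes work exponential in $N$. Polynomial work then saves only a constant factor in depth. Second, the known constant-depth methods for knapsack [7] need both costs and sizes to be polynomially bounded. Sizes cannot in general be rounded in MEDR, because one missing unit of energy may cost more in BES than the whole optimum.

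Our main contribution is a way around both obstacles. With $m$ as above, we obtain a deterministic truthful FPTAS for single-minded tenants with the following bounds, payments included.

| Resource | Balanced merging | This paper |
|---|---|---|
| Depth at polynomial size, AND/OR/NOT gates | $O(\log m)$ | $O(\log m/\log\log m)$ |
| Depth at polynomial size, with majority gates | $O(\log m)$ | $O(\sqrt{\log m}\,(\log\log m)^{3/2})$ |
| Space, with no restriction on time | $O(\log^2m)$ | $O((\log m\log\log m)^{3/2})$ |

The first bound is tight when $m=n^{O(1)}$ and $L\ge\log n+2$. All three bounds come from an exact algorithm for knapsack with polynomially bounded costs and binary sizes. The polynomials have large degree, and we make no claim of practical speed.

The main technique is a structural fact. After a few items are deleted, an optimal knapsack solution cannot be improved by a short exchange, *even one that uses each of its items many times*. Solutions with this property have very short descriptions. By trying all descriptions, we merge up to $2^{\tilde\Theta(\sqrt{\log m})}$ tables in one step with polynomial work.

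Section II states the problem. Section III presents the algorithm and the mechanism, and Section IV implements them by circuits. Section V proves the lower bound. Related works are discussed in Section VI, and Section VII concludes.

## II. Problem Statement

We use the model of [1]. There are $n$ tenants, a reduction target $W$, a BES price $\alpha$, and a power usage effectiveness $\gamma$. Tenant $i$ has a private type $(e_i,c_i)$. It incurs cost $c_i$ for any positive reduction up to $e_i$, and infinite cost for a larger one. It submits a bid $(s_i,b_i)$ and must reduce by $s_i$ if it wins. Under truthful bidding, a winner set $S$ has social cost

$$\sum_{i\in S}b_i+\alpha\Big(W-\gamma\sum_{i\in S}s_i\Big)^+ .$$

We choose units so that all these parameters, types and bids are integers in $[1,2^L]$. We assume $0<\epsilon\le1$. Logarithms are to base 2, and $\tilde O$ and $\tilde\Theta$ hide powers of $\log\log m$. For a vector $s$ we write $s(S)=\sum_{i\in S}s_i$.

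**Definition 1 (Truthfulness and individual rationality).** A tenant's utility is its payment minus its incurred cost. A mechanism is *truthful* if bidding the true type maximizes utility whatever the others bid. It is *individually rational* if this utility is never negative.

**Definition 2 (Circuits).** A *Boolean circuit* has NOT gates and AND and OR gates of unbounded fan-in. A *threshold circuit* may also have majority gates of unbounded fan-in. A circuit family is *uniform* if it can be constructed in space logarithmic in its size.

The depth of polynomial-size Boolean circuits corresponds to time on a CRCW PRAM with polynomially many processors [10].

## III. Parallel Truthful Mechanism

We first reorganize the dynamic program and prove it correct. We then build the mechanism on it.

### A. Dynamic Programming Model

Consider at most $n$ items, indexed within $\{1,\dots,n\}$, with positive integer costs $a_i$ and sizes $s_i\le2^L$. Fix an integer $\ell$ with

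$$2^\ell>\max\Big\{n,\ L,\ \sum_i a_i\Big\},\qquad\text{and put }\lambda=\lceil\log(\ell+2)\rceil .$$

Until Section III-E, "polynomial" means $2^{O(\ell)}$.

To remove ties, let $H=2^{\ell+2}$ and give item $i$ the *weight* $w_i=s_iH^n+H^{i-1}$. If $r$ is a nonzero integer vector with all $|r_i|\le2^\ell$, then $0<|\sum_i r_iH^{i-1}|<H^n$. Hence

$$w\cdot r\ne0. \tag{1}$$

In particular, distinct sets have distinct weights. Also, a set of larger size is heavier. Our task is to find the heaviest set of each attainable cost.

A *table* on an item set $J$ stores at most one subset of $J$ for each cost, so it has at most $2^\ell$ entries. To *thin* a list of subsets is to keep the heaviest one of each cost. The *pairwise merge* of two tables on disjoint sets thins the list of all unions of one entry from each. For padding we use the table on $\emptyset$ whose only entry is $\emptyset$.

For the analysis, fix an attainable cost and let $X$ be the heaviest set of that cost. Call a table on $J$ *correct* if it contains $X\cap J$.

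The set $X\cap J$ is the heaviest subset of $J$ of its cost, since otherwise we could improve $X$. Therefore thinning a list of subsets of $J$ that contains $X\cap J$ gives a correct table. In particular, the pairwise merge of correct tables is correct.

### B. Stability of Optimal Solutions

A *partial labeling* assigns 0 or 1 to some of the items. We identify $X$ with the labeling that gives 1 exactly to its members.

**Definition 3 (Exchange).** A *$K$-exchange* is an integer vector $r$ with all $|r_i|\le K$, $a\cdot r=0$ and $w\cdot r>0$. It *fits* a partial labeling if every item with $r_i>0$ is labeled 0 and every item with $r_i<0$ is labeled 1.

No 1-exchange fits $X$, because applying it would give a heavier set of the same cost. For $K>1$ an exchange may fit $X$, since it can ask for copies of items that do not exist. The next lemma limits how often this happens.

**Lemma 1.** *For every integer $h\ge0$, a family of $2^h$-exchanges that fit $X$ and have pairwise disjoint supports has fewer than $(\ell+2)^h$ members.*

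*Proof.* We use induction on $h$. The case $h=0$ was just noted.

Let $h\ge1$, and take $\ell+2$ such exchanges $r^1,\dots,r^{\ell+2}$. Write $r^j=2p^j+o^j$, where $p^j$ is $r^j/2$ rounded toward zero in each coordinate. The vectors $o^j$ have entries in $\{-1,0,1\}$ and disjoint supports. Hence all subset sums of the numbers $a\cdot o^j$ are integers in $(-2^\ell,2^\ell)$.

There are $2^{\ell+2}$ subsets, so two have the same sum. Removing their intersection gives disjoint index sets $I,I'$, not both empty, with

$$\sum_{j\in I}a\cdot o^j=\sum_{j\in I'}a\cdot o^j .$$

Define

$$r'=\sum_{j\in I}(p^j+o^j)+\sum_{j\in I'}p^j,\qquad r''=\sum_{j\in I}p^j+\sum_{j\in I'}(p^j+o^j).$$

Then $a\cdot r'=a\cdot r''$ and $r'+r''=\sum_{j\in I\cup I'}r^j$. It follows that $a\cdot r'=a\cdot r''=0$ and $w\cdot r'+w\cdot r''>0$.

Every nonzero entry of $r'$ or $r''$ keeps its original sign and has absolute value at most $2^{h-1}$. So one of the two vectors is a $2^{h-1}$-exchange that fits $X$. Its support lies in the union of the original supports.

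If there were $(\ell+2)^h$ exchanges, we could split them into groups of $\ell+2$ and apply this step to each group. This would give $(\ell+2)^{h-1}$ fitting $2^{h-1}$-exchanges with disjoint supports, contrary to the induction hypothesis. □

For an integer $1\le h\le\ell$, put

$$K=2^h,\qquad k=\lceil\ell/h\rceil+1 .$$

Note that $k\le2^\lambda$ and $kh\le3\ell$.

**Definition 4 (Stable).** A partial labeling is *$h$-stable* if no $K$-exchange with at most $k$ nonzero entries fits it.

Every restriction of an $h$-stable labeling is $h$-stable.

**Lemma 2.**

*(a) There is a set $Z$ of at most $2^{\lambda(h+1)}$ items such that the restriction of $X$ to the other items is $h$-stable.*

*(b) Every set of $k$ items has a labeling that is not $h$-stable.*

*Proof.* (a) Among the $K$-exchanges that fit $X$ and have at most $k$ nonzero entries, take a maximal family with disjoint supports. Let $Z$ be the union of these supports. By maximality, every such exchange meets $Z$. By Lemma 1, $|Z|\le k(\ell+2)^h\le2^{\lambda(h+1)}$.

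(b) On $k$ items there are $(K+1)^k>K2^\ell$ vectors with entries in $\{0,\dots,K\}$. Their inner products with $a$ take at most $K2^\ell$ values. The difference $r$ of two vectors with the same value satisfies $a\cdot r=0$. By (1), either $r$ or $-r$ is a $K$-exchange. Label the items so that it fits. □

### C. Short Descriptions of Stable Labelings

Part (b) bounds the VC dimension of the stable labelings by $k=O(\ell/h)$. We turn this bound into short descriptions by the shattered-set argument of Alon, Hanneke, Holzman and Moran [9]. We include the proof because our version must be locally testable and must tolerate approximate counting.

An *estimate* of a count $f$ is a number $\tilde f$ with $f\le\tilde f\le2f$, produced by a fixed deterministic procedure.

Let $U$ be a set of fewer than $2^u$ items, and let $\sigma$ be a partial labeling of $U$. Call a set $Q\subseteq U$ of unlabeled items *free for $\sigma$* if every extension of $\sigma$ to $Q$ is $h$-stable. Let $f(\sigma)$ be the number of free sets.

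The *completion* of $\sigma$ keeps the labels of $\sigma$. It gives each other item $i\in U$ the label $b$ with the larger estimate $\tilde f(\sigma,i\mapsto b)$, choosing 0 in a tie. These choices do not depend on one another, so they can be made in parallel.

**Lemma 3.** *Every $h$-stable labeling of $U$ is the completion of a partial labeling of at most $2uk$ items.*

*Proof.* By Lemma 2(b), free sets have fewer than $k$ items. Hence $f(\emptyset)\le(|U|+1)^k\le2^{uk}$.

Let $i$ be unlabeled in $\sigma$, and write $f_b=f(\sigma,i\mapsto b)$. A set that is free for either extension is free for $\sigma$. If $Q$ is free for both, then $Q\cup\{i\}$ is also free for $\sigma$. Therefore

$$f(\sigma)\ge f_0+f_1 .$$

Fix the stable labeling to be described, and start with $\sigma=\emptyset$. If the completion of $\sigma$ is wrong at an item $i$ whose true label is $b$, add $i\mapsto b$ to $\sigma$. In that case

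$$f_b\le\tilde f_b\le\tilde f_{1-b}\le2f_{1-b},$$

so this step multiplies $f(\sigma)$ by at most $2/3$.

Throughout, $\sigma$ is stable, so the empty set is free and $f(\sigma)\ge1$. The process therefore stops within $uk/\log(3/2)\le2uk$ steps. □

### D. Merging Many Tables

Lemma 3 leaves $2^{O(ku^2)}$ descriptions to try. This is polynomial when $u=O(\sqrt h)$. Our tables may involve far more than $2^u$ items, so we first find a small set of items whose labels identify the right entry in every table.

Let $T_1,\dots,T_{2^\tau}$ be tables on disjoint sets $J_1,\dots,J_{2^\tau}$. A *letter* is a pair $(j,Y)$ where $Y$ is an entry of $T_j$. It is *true* if $Y=X\cap J_j$. All loops below run in parallel.

> **Algorithm 1: FastMerge**
>
> **Input:** the tables $T_1,\dots,T_{2^\tau}$ and a parameter $h$. Put $v=\lceil\ell/\tau\rceil$ and $u=4\tau+3$.
>
> 1. For each sequence $(j_1,\dots,j_v)$ of table indices, combine the distinct tables it names by a binary tree of pairwise merges. For each entry $Y$ of the result, form the *word* $(j_1,Y\cap J_{j_1})\cdots(j_v,Y\cap J_{j_v})$. Let $C(\pi)$ be the number of words that begin with $\pi$.
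> 2. For each prefix $\pi$ of a word, of length less than $v$, *shortlist* the letters $\beta$ with $\tilde C(\pi\beta)\ge2^{-2\tau-1}\tilde C(\pi)$. For every two distinct shortlisted letters $(j,Y)$ and $(j,Y')$, put the least item of $Y\triangle Y'$ into a set $U_\pi$.
> 3. For each $\pi$ and each partial labeling of at most $2uk$ items of $U_\pi$, compute its completion on $U_\pi$. For each $j$, look for a shortlisted letter $(j,Y_j)$ that agrees with the completion on $U_\pi\cap J_j$. If all are found, record $\bigcup_jY_j$.
>
> **Output:** the table obtained by thinning the recorded sets.

In Step 3, at most one letter agrees for each $j$, since any two differ on an item of $U_\pi\cap J_j$.

**Lemma 4.** *For every $\pi$ in Step 2, $|U_\pi|<2^u$. If the input tables are correct, then for some $\pi$ all true letters are shortlisted.*

*Proof.* A shortlisted letter satisfies $C(\pi\beta)\ge2^{-2\tau-2}C(\pi)$. Since $\sum_\beta C(\pi\beta)=C(\pi)>0$, at most $2^{2\tau+2}$ letters are shortlisted. They form fewer than $2^{4\tau+3}$ pairs.

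Now suppose that the tables are correct. Each of the $2^{\tau v}$ sequences yields at most $2^\ell$ words, and one of them consists of true letters. So there are at most $2^{\tau v+\ell}$ words, and each string $\pi$ of $t\le v$ true letters has $C(\pi)\ge2^{\tau(v-t)}$.

Start with the empty string. While some true letter $\beta$ has $C(\pi\beta)<2^{-2\tau}C(\pi)$, append it to $\pi$. After $t\ge1$ steps,

$$2^{\tau(v-t)}\le C(\pi)<2^{\tau v+\ell-2\tau t},$$

so $t<\ell/\tau\le v$. The process thus stops at a prefix of length less than $v$. At this prefix, every true letter satisfies

$$\tilde C(\pi\beta)\ge C(\pi\beta)\ge2^{-2\tau}C(\pi)\ge2^{-2\tau-1}\tilde C(\pi).\qquad\square$$

**Lemma 5.** *If the input tables are correct and $X$ is $h$-stable on $\bigcup_jJ_j$, then FastMerge returns a correct table.*

*Proof.* Take the prefix $\pi$ from Lemma 4. The restriction of $X$ to $U_\pi$ is $h$-stable, so by Lemma 3 it is one of the completions in Step 3. For that completion, the true letter is selected for every $j$. Hence $X\cap\bigcup_jJ_j$ is recorded, and it survives thinning. □

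It remains to handle the exceptional set $Z$ of Lemma 2, which the algorithm does not know. We separate the tables that meet $Z$ by modular hashing, as in [13].

**Fact 1.** *Any $z\ge1$ distinct integers in $[1,2^x]$, where $x\ge1$, are distinct modulo some positive integer $q\le xz^2$.*

For $z=1$ this is trivial. Otherwise, put $Q=xz^2$. If every $q\le Q$ failed, then $\mathrm{lcm}(1,\dots,Q)$ would divide the product of the pairwise differences. But this lcm is at least $2^{Q-1}$, and the product is less than $2^{Q/2}$.

> **Algorithm 2: Merge$(x)$**
>
> **Input:** $2^x$ tables on disjoint sets, after padding.
>
> 1. If $x<8\lambda^3$, combine them by a binary tree of pairwise merges and return the result.
> 2. Put $h=\lfloor x/(8\lambda)\rfloor$ and $\tau=\lfloor\sqrt h\rfloor$.
> 3. For each $q=1,\dots,2^{\lfloor x/2\rfloor}$:
>    - (a) Group the tables by their index modulo $q$.
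>    - (b) For each group and each table $T$ in it, combine the other tables of the group by a $2^\tau$-ary tree of FastMerge calls. Then merge the result pairwise with $T$.
>    - (c) For each group, thin the entries obtained over all choices of $T$.
>    - (d) Call Merge$(\lfloor x/2\rfloor)$ on the $q$ resulting tables.
>
> **Output:** the table obtained by thinning the entries returned for all $q$.

**Theorem 1.** *Applied to the one-item tables $\{\emptyset,\{i\}\}$, Merge$(\ell)$ returns the heaviest set of every attainable cost.*

*Proof.* We show by induction on $x$ that correct inputs give a correct output. This is clear in Step 1.

Otherwise $x\ge8\lambda^3$. Call a table *bad* if its item set meets $Z$. By Lemma 2(a), the number of bad tables is $z\le2^{x/8+\lambda}$. Since $x\le\ell\le2^\lambda$ and $\lambda\ge2$,

$$xz^2\le2^{x/4+3\lambda}\le2^{\lfloor x/2\rfloor}.$$

By Fact 1, some $q$ in Step 3 leaves at most one bad table in each group. If $z=0$, any $q$ does.

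Fix this $q$. In each group, consider the choice of $T$ that is the bad table, or any choice if there is none. Then $X$ is $h$-stable on the items of the other tables, and Lemma 5 applies at every node of their tree. Thus Step 3(c) gives a correct table for each group, and by induction so does Step 3(d).

Every other branch returns only genuine subsets of the same items. So the final thinning gives a correct table.

The algorithm does not depend on $X$. Its output therefore contains $X$ for every attainable cost. □

### E. Monotone FPTAS Model

The mechanism follows the multi-scale rounding of [3] and [1]. We add a preliminary rounding of bids, which lets us find payments without a sequential binary search.

Let $E$ be the least power of two with $E\ge3/\epsilon$, and let $D$ be the least power of two with $D\ge nE$. Define the grid

$$G=\{\,j2^t\le2^L:\ j,t\text{ integers},\ 1\le j\le2E,\ t\ge0\,\}.$$

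It has $O(L/\epsilon)$ elements. Rounding a bid $b$ up to $G$ gives a value $\hat b\le(1+1/E)b$.

Let $\ell$ be the least integer with $2^\ell>\max\{nD,L\}$. Then $\ell=\Theta(\log m)$, and $\ell$ does not depend on the bids.

> **Algorithm 3: Allocation**
>
> 1. For each scale $\nu=0,\dots,L$, put $\delta_\nu=2^\nu/D$. Tenant $i$ is *eligible* at this scale if $\hat b_i\le2^\nu$. Its rounded cost is then $a_i=\lceil\hat b_i/\delta_\nu\rceil\le D$.
> 2. For a set $S$ of eligible tenants, define $F(\nu,S)=\delta_\nu a(S)+\alpha(W-\gamma s(S))^+$.
>
> **Output:** the set $S$ of a pair $(\nu,S)$ that lexicographically minimizes the key $(F(\nu,S),-w(S))$.

Pairs with equal keys have the same set, so the output is well defined. At a given scale and rounded cost, the heaviest set has the best key. It therefore suffices to run Merge$(\ell)$ at each scale and compare the entries.

**Lemma 6.** *Algorithm 3 has approximation ratio at most $1+\epsilon$.*

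*Proof.* The social cost of $S$ is at most $F(\nu,S)$. Let $O$ be an optimal set. If $O$ is empty, then $F(0,O)=OPT$.

Otherwise, take the least $\nu$ with $2^\nu\ge\max_{i\in O}b_i$. Then $2^\nu\le2\,OPT$. All members of $O$ are eligible, because $2^\nu\in G$. Hence

$$F(\nu,O)\le(1+1/E)OPT+n\delta_\nu\le(1+3/E)OPT\le(1+\epsilon)OPT.\qquad\square$$

#### 1) Monotonicity

**Lemma 7.** *A winner that weakly raises its size and weakly lowers its cost remains a winner.*

*Proof.* Before the change, the chosen pair has a strictly better key than every pair that omits this tenant. After the change, the chosen pair is still available, and neither coordinate of its key has increased. The pairs that omit the tenant are unchanged. □

#### 2) Payment

Fix the other bids. Let $\theta_i(s)$ be the largest $g\in G$ such that tenant $i$ wins with the bid $(s,g)$, or 0 if there is none. A winner is paid $\theta_i(s_i)$, and a loser is paid 0.

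**Theorem 2.** *Algorithm 3 with these payments is deterministic, truthful, individually rational and $(1+\epsilon)$-approximate.*

*Proof.* The allocation depends on a declared cost $b$ only through $\hat b$. By Lemma 7, the bid $(s,b)$ wins exactly when $b\le\theta_i(s)$, and $\theta_i$ is nondecreasing.

A truthful bid therefore earns $(\theta_i(e_i)-c_i)^+$. A bid with $s\le e_i$ earns at most $(\theta_i(s)-c_i)^+$, which is no larger. A bid with $s>e_i$ either loses or incurs infinite cost. The ratio follows from Lemma 6. □

## IV. Implementation

### A. Circuit Primitives

We use the following known uniform circuits of size $2^{O(\ell)}$, on numbers with $2^{O(\ell)}$ bits.

- **(P1)** Comparing numbers, selecting the largest of $2^{O(\ell)}$ numbers, and adding $O(\ell)$ numbers take constant Boolean depth [11].
- **(P2)** Adding $N\le2^{O(\ell)}$ numbers takes constant threshold depth [11]. By an $\ell$-ary tree of (P1), it takes Boolean depth $O(1+(\log N)/\lambda)$.
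- **(P3)** Given $2^{O(\ell)}$ bits of which $f$ are ones, a number in $[f,2f]$ can be computed in constant Boolean depth [12].

Each table entry is stored with its membership bits, cost and weight. By (P1), thinning and pairwise merging take constant depth.

**Lemma 8.** *Suppose that $\lambda\le\tau$ and $\tau^2\le h\le\ell$. Then FastMerge has uniform circuits of size $2^{O(\ell)}$ with Boolean depth $O(\lambda+\tau/\lambda)$, or with threshold depth $O(\lambda)$.*

*Proof.* *Step 1.* There are $2^{\tau v}\le2^{2\ell}$ sequences. Each is handled in depth $O(1+\log v)=O(\lambda)$.

*Step 2.* There are $2^{O(\ell)}$ words and letters, and a prefix is specified by a word and a length. By (P1) and (P3), the shortlists and the membership bits of the sets $U_\pi$ take constant depth.

We next give the items of $U_\pi$ names of $u$ bits. By Fact 1, some modulus $q\le\ell2^{2u}=2^{O(\tau)}$ is injective on $U_\pi$. We test all moduli and select the first that works. An item's name is the number of occupied residues below its own. This uses (P2) with $2^{O(\tau)}$ summands.

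*Step 3.* With these names, the partial labelings are enumerated by $2^{O(ku^2)}$ strings. This is $2^{O(\ell)}$, because $u^2=O(h)$ and $kh\le3\ell$.

Computing $\tilde f$ involves at most $2^{uk}$ sets $Q$ and at most $2^k$ extensions to each. Testing an extension for stability involves at most $(2^u(2K+1))^k$ vectors $r$. All these counts are $2^{O(kh)}=2^{O(\ell)}$.

Each of $a\cdot r$ and $w\cdot r$ is a signed sum of at most $k(h+1)=O(\ell)$ shifted costs or weights. So (P1) and (P3) compute all completions in constant depth.

Finally, the cost and weight of a recorded set are sums of $2^\tau$ stored numbers, which is a second use of (P2). The two uses of (P2) take Boolean depth $O(\tau/\lambda)$, or constant threshold depth. □

### B. The Complete Mechanism

**Theorem 3.** *Merge$(\ell)$ has uniform Boolean circuits of size $2^{O(\ell)}$ and depth $O(\ell/\lambda)$. It also has uniform threshold circuits of size $2^{O(\ell)}$ and depth $O(\sqrt\ell\,\lambda^{3/2})$.*

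*Proof.* Consider a call with $x\ge8\lambda^3$. Its parameters satisfy the conditions of Lemma 8, and $\tau=\Theta(\sqrt{x/\lambda})$. The trees in Step 3(b) have $O(x/\tau)$ levels. Excluding the recursive call, the threshold depth is therefore

$$O(\lambda x/\tau)=O(\sqrt x\,\lambda^{3/2}),$$

and the Boolean depth is

$$O\big((x/\tau)(\lambda+\tau/\lambda)\big)=O(\sqrt x\,\lambda^{3/2}+x/\lambda).$$

The parameter $x$ at least halves in each recursive call, so these bounds sum geometrically. The base case adds $O(\lambda^3)$. Since $\lambda^3=O(\sqrt\ell\,\lambda^{3/2})$ and $\sqrt\ell\,\lambda^{3/2}=O(\ell/\lambda)$, both depth bounds follow.

Each recursion level has at most $2^{\ell/2+\ell/4+\cdots}\le2^\ell$ calls. Each call has size $2^{O(\ell)}$ apart from its recursion. □

**Theorem 4.** *Let $m=n+L+\lceil1/\epsilon\rceil$. The winners and all payments of the mechanism in Theorem 2 can be computed:*

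*(a) by uniform Boolean circuits of size $m^{O(1)}$ and depth $O(\log m/\log\log m)$;*

*(b) by uniform threshold circuits of size $m^{O(1)}$ and depth $O(\sqrt{\log m}\,(\log\log m)^{3/2})$;*

*(c) deterministically in work space $O((\log m\log\log m)^{3/2})$, with no claim of polynomial time in this case.*

*Proof.* The roundings are comparisons, shifts and increments, because $E$ and $D$ are powers of two. Ineligible tenants receive padding tables. We run Merge$(\ell)$ at all $L+1$ scales in parallel.

The size $s(S)$ is read from the leading bits of $w(S)$. Evaluating $F$ then takes a constant number of additions and multiplications, and each multiplication is an instance of (P2). The best key is selected by (P1).

For the payments, we run $n|G|$ further copies of the allocation circuit in parallel, one for each tenant and grid value. Parts (a) and (b) now follow from Theorem 3.

For (c), evaluate the circuit of (b) depth first. Each level of the evaluation stores a gate name and a constant number of counters, which take $O(\log m)$ bits. □

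Theorem 3 makes no reference to incentives. By taking complements, it also finds the set of smallest size for each value of $a(S)$. With the usual scaling of profits, the three bounds therefore hold for $(1-\epsilon)$-approximate 0–1 knapsack as well.

## V. Lower Bound

We show that the Boolean depth cannot be improved, even if truthfulness is dropped and the ratio is relaxed. We use Håstad's theorem that polynomial-size Boolean circuits for parity, and hence for majority, on $N$ bits have depth $\Omega(\log N/\log\log N)$ [14].

**Theorem 5.** *Let $\rho\ge2$ be an integer, possibly depending on $n$, and let $2^L\ge\rho^2n$. Boolean circuits of size $n^{O(1)}$ that output a $\rho$-approximate winner set for every MEDR instance with parameters $n,L$ have depth $\Omega(\log n/\log\log n)$.*

*Proof.* Put $N=n-1$, and let $y_1,\dots,y_N$ be bits. Set

$$\gamma=1,\qquad W=N+\lceil N/2\rceil,\qquad B=\rho N+1,\qquad\alpha=\rho B+1 .$$

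Tenant $i\le N$ bids $(1+y_i,1)$, and tenant $n$ bids $(W,B)$. All numbers are at most $\rho^2n$. Each input bit is a constant, some $y_i$, or its negation.

If at least $\lceil N/2\rceil$ of the $y_i$ are 1, the first $N$ tenants meet the target. Then $OPT\le N$, so tenant $n$ must lose.

Otherwise, every solution without tenant $n$ uses BES and costs at least $\alpha>\rho B\ge\rho\,OPT$. So tenant $n$ must win.

The output bit of tenant $n$ is thus the negation of majority. □

Take $\rho=2$, $L\ge\log n+2$ and $m=n^{O(1)}$. Theorems 4 and 5 show that the least depth of polynomial-size Boolean circuits for a truthful $(1+\epsilon)$-approximate MEDR mechanism is

$$\Theta(\log n/\log\log n).$$

The same bound holds for time on a CRCW PRAM with polynomially many processors. The upper bound follows from [10], and the lower bound from the same reduction and the parity bound of Beame and Håstad [15].

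## VI. Related Works

Briest, Krysta and Vöcking [3] introduced the monotone multi-scale FPTAS for knapsack auctions, and Chen et al. [1] adapted it to MEDR. The incentive argument in Section III-E is a variant of theirs. What is new here is the evaluation of the dynamic program.

Parallel approximation schemes for knapsack go back to Gopalakrishnan, Ramakrishnan and Kanal [4] and to Peters and Rudolph [5]. Buhrman, Loff and Torenvliet [6] gave a scheme that can run in small space or small parallel time. When $1/\epsilon$ is a power of $n$ and sizes are binary, we know of no earlier scheme with polynomial size and depth $o(\log n)$, or with space $o(\log^2n)$. If all numbers are polynomially bounded, generating functions give logarithmic space and constant threshold depth; see Elberfeld, Jakoby and Tantau [7], and Kane [8] for subset sum. Recent work such as [19] concerns sequential running time.

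Lemma 3 adapts the disambiguation argument of [9]. Lemma 1 combines two classical ideas: collisions among subset sums, as in Eisenbrand and Shmonin [16], and rounding one binary digit at a time, as in Lovász, Spencer and Vesztergombi [17]. We have not seen this lemma, or its use to lower the VC dimension of optimal solutions, elsewhere. The conditioning in Lemma 4 resembles the spread argument used for sunflowers [18]. Theorem 5 is a direct reduction to [14].

## VII. Conclusions

We have given a deterministic truthful FPTAS for MEDR with single-minded tenants that runs in parallel time $O(\log m/\log\log m)$ with polynomially many processors. This is optimal when $m=n^{O(1)}$ and $L\ge\log n+2$. With majority gates the depth is $\tilde O(\sqrt{\log m})$, and we have no matching lower bound in that model. It remains open whether constant threshold depth at polynomial size, or logarithmic space, is enough. Reducing the number of processors to a practical level is also open.

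## References

[1] J. Chen, D. Ye, S. Ji, Q. He, Y. Xiang and Z. Liu, "A truthful FPTAS mechanism for emergency demand response in colocation data centers," *INFOCOM*, 2019. arXiv:1901.02978.

[2] L. Zhang, S. Ren, C. Wu and Z. Li, "A truthful incentive mechanism for emergency demand response in colocation data centers," *INFOCOM*, 2015.

[3] P. Briest, P. Krysta and B. Vöcking, "Approximation techniques for utilitarian mechanism design," *SIAM J. Comput.*, 2011.

[4] P. S. Gopalakrishnan, I. V. Ramakrishnan and L. N. Kanal, "Parallel approximate algorithms for the 0-1 knapsack problem," *ICPP*, 1986.

[5] J. G. Peters and L. Rudolph, "Parallel approximation schemes for subset sum and knapsack problems," *Acta Informatica*, 1987.

[6] H. Buhrman, B. Loff and L. Torenvliet, "Hardness of approximation for knapsack problems," *Theory Comput. Syst.*, 2015.

[7] M. Elberfeld, A. Jakoby and T. Tantau, "Algorithmic meta theorems for circuit classes of constant and logarithmic depth," *STACS*, 2012.

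[8] D. M. Kane, "Unary subset-sum is in logspace," arXiv:1012.1336, 2010.

[9] N. Alon, S. Hanneke, R. Holzman and S. Moran, "A theory of PAC learnability of partial concept classes," *FOCS*, 2021. arXiv:2107.08444.

[10] L. Stockmeyer and U. Vishkin, "Simulation of parallel random access machines by circuits," *SIAM J. Comput.*, 1984.

[11] H. Vollmer, *Introduction to Circuit Complexity: A Uniform Approach*, Springer, 1999.

[12] M. Ajtai, "Approximate counting with uniform constant-depth circuits," in *Advances in Computational Complexity Theory*, AMS, 1993.

[13] M. L. Fredman, J. Komlós and E. Szemerédi, "Storing a sparse table with O(1) worst case access time," *J. ACM*, 1984.

[14] J. Håstad, "Almost optimal lower bounds for small depth circuits," *STOC*, 1986.

[15] P. Beame and J. Håstad, "Optimal bounds for decision problems on the CRCW PRAM," *J. ACM*, 1989.

[16] F. Eisenbrand and G. Shmonin, "Carathéodory bounds for integer cones," *Oper. Res. Lett.*, 2006.

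[17] L. Lovász, J. Spencer and K. Vesztergombi, "Discrepancy of set-systems and matrices," *European J. Combin.*, 1986.

[18] R. Alweiss, S. Lovett, K. Wu and J. Zhang, "Improved bounds for the sunflower lemma," *Ann. of Math.*, 2021.

[19] L. Chen, J. Lian, Y. Mao and G. Zhang, "From convolution to knapsack approximation," arXiv:2611.22809, 2026.
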